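# Limits to Importance Sampling of Overlapping Word Patterns in DNA Sequences

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

**Word insertion is known to be asymptotically optimal, under mild conditions, for estimating the p-value $p$ of a fixed number $c$ of non-overlapping motif occurrences. We show how much is lost when overlapping occurrences are counted. Words have a common length $m$, the sequence is Markov with positive transitions and length $n\ge cm$, and polynomial factors are ignored.**

**Fix $c\ge2$. If the pattern is known only through an ideal word bank and membership tests, then $p^{-(1-1/c)}$ samples are sufficient and, in the worst case, necessary. For a weight matrix with integer entries written in binary, the exponent is $1/2$ for every $c$. We construct a polynomial-time sampler with relative variance at most $p^{-1/2}$, and matrices showing that hidden Markov samplers with polynomially many states cannot lower this exponent. The construction also determines $|\log p|$ within a factor of 2, up to a logarithmic error, and any smaller factor is NP-hard. Reusing partial sequences gives running time $p^{-1/4}$, while some positive exponent is unavoidable under the randomized exponential time hypothesis. When $c$ is part of the input, approximating $|\log p|$ within a factor $c^{1-\epsilon}$ is NP-hard even for one consensus word with wildcards.**

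## 1. INTRODUCTION

The evidence that a motif is over-represented in a DNA sequence is usually the number of positions at which it occurs, and these occurrences may overlap. The p-value of such a count can be approximated by a compound Poisson law, see Pape et al. (2008). It can also be computed exactly at a cost that depends on the size of the word set, see Régnier et al. (2014). For a position specific weight matrix (PSWM), exact computation is NP-hard (Zhang et al., 2007), but this does not rule out accurate simulation.

Chan, Zhang and Chen (2008), hereafter CZC, proposed importance sampling algorithms that insert words from a word bank into a random sequence. They proved asymptotic optimality for a fixed number of non-overlapping occurrences, and remarked that their counting recursion can be adapted to overlapping words. We ask whether the optimality can be carried over as well. It cannot, and for three descriptions of the pattern we find how much survives.

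For a PSWM, $c$ overlapping occurrences impose $c$ linear inequalities on shared letters. Dyer (2003) and Gopalan et al. (2010) approximate the probability of a fixed number of knapsack inequalities to small relative error. Their coefficients are nonnegative, so all the inequalities prefer the same letter at each position. Overlapping windows need not agree in this way. Results for arbitrary signs, such as O'Donnell et al. (2018), have additive errors and are not suited to very small p-values. Our main tool is to exchange a few letters between two sequences that almost satisfy all the inequalities, so that each inequality is satisfied by one of the two. This gives the exponent $1/2$, whatever the value of $c$.

Section 2 sets up the problem. Patterns given by a word bank are treated in Section 3, PSWMs in Section 4 and large counts of a consensus word in Section 5. The proofs are in the appendices.

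## 2. IMPORTANCE SAMPLING OF OVERLAPPING WORDS

### 2.1 Word counting

Let $\mathbf s=s_1\cdots s_n$ be a stationary Markov chain on a finite alphabet $\mathcal X$, with law $P$ and stationary distribution $\pi$. Its transition probabilities are fixed rational numbers $\sigma(xy)\ge\sigma_{\min}>0$. All lower bounds use *uniform DNA*, that is, independent letters uniform on $\{\mathtt a,\mathtt c,\mathtt g,\mathtt t\}$.

For a nonempty set $\mathcal V$ of words of length $m$, let
$$W=|\{i: s_i\cdots s_{i+m-1}\in\mathcal V\}|,\qquad p_k=P\{W\ge k\},\qquad p=p_c,$$
and let $g=P\{s_1\cdots s_m\in\mathcal V\}$. As in the analysis of Algorithm B of CZC, we assume $n\ge cm$. There is then room to place clusters of occurrences side by side.

**Lemma 1.** *We have $\sigma_{\min}^{c}g^c\le p\le ng$, and $p_kp_{c-k}\le n^c\sigma_{\min}^{-2c}\,p$ for $0\le k\le c$.*

### 2.2 The cost of Monte Carlo evaluation

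A sampler is a law $Q$ on sequences. The average of $\mathbf 1_{\{W\ge c\}}P(\mathbf s)/Q(\mathbf s)$ over $K$ runs has squared relative error $(\kappa-1)/K$, where
$$\kappa=p^{-2}\sum_{\mathbf s:W\ge c}P(\mathbf s)^2/Q(\mathbf s).\tag{2.1}$$
Asymptotic optimality means that $\kappa=p^{-o(1)}$. Direct Monte Carlo has $\kappa=1/p$.

We say that $Q$ has *width* at most $\omega$ if, for each $j$, it is a mixture of at most $\omega$ laws under which $s_1\cdots s_j$ and $s_{j+1}\cdots s_n$ are independent. A hidden Markov model with $\omega$ states has this property, even when its transitions depend on the position.

Some of our bounds apply to arbitrary procedures. A procedure *estimates $p$ at cost* $\mathcal T$ if, with probability at least $3/4$, it stops within $\mathcal T$ steps and returns a number in $[p/2,2p]$. A draw from an explicitly listed rational distribution counts as one step.

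## 3. WORD PATTERNS GIVEN BY A WORD BANK

Algorithm A of CZC inserts one word from the bank at a uniformly chosen position. We call the bank *ideal* if it draws from the conditional law of $s_1\cdots s_m$ given $\mathcal V$. For overlapping counts, no use of such a bank has a better worst-case exponent than this single insertion.

**Theorem 1.** *Fix $c\ge2$.*

*(a) With the ideal bank, Algorithm A has $\kappa\le\sigma_{\min}^{-2}\,n\,p^{-(1-1/c)}$.*

*(b) Consider uniform DNA and $n=cm$. For infinitely many $m$ there is a collection of word sets, all of the same size, with the following property. Suppose that a procedure learns about $\mathcal V$ only through draws from the ideal bank and membership tests, and estimates $p$ for every set in the collection. Then for one of the sets its cost, counting only draws and tests, is at least $C^{-1}n^{-c}p^{-(1-1/c)}$, where $C$ depends only on $c$.*

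### 3.1 Example 1

Let $\mathbf u=\mathtt c\,\mathtt a^{\ell-1}$ with $\ell\ge c$. Two copies of $\mathbf u$ cannot overlap. Fix distinct *tags* $\mathbf z_0,\dots,\mathbf z_c$ of length $c$. Call the words of length $h$ *keys*, and suppose that at most one key is marked. Let $\mathcal V$ consist of all words
$$\mathbf x\,\mathbf u\,\mathbf y\,\mathbf z\,\mathbf x',\tag{3.1}$$
where $\mathbf y$ is a key and, for some $1\le j\le c$, the flanks $\mathbf x,\mathbf x'$ have lengths $j-1$ and $c-j$. The tag $\mathbf z$ is $\mathbf z_0$ if $\mathbf y$ is marked and $\mathbf z_j$ otherwise. Thus $m=\ell+h+2c-1$.

An unmarked key yields at most one occurrence for each copy of $\mathbf u$, while a marked key can yield $c$. Appendix A shows that, for $h$ slightly less than $(c-1)\ell$, the procedure has to find out whether a key is marked. These sets have a uniform bank and exponentially small $p$, and they satisfy the hypotheses of Lemma 1 of CZC. Their non-overlapping counts are therefore simulated optimally by the algorithms of that paper.

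## 4. POSITION SPECIFIC WEIGHT MATRICES

Let $\mathcal V=\{\mathbf v:\sum_{j=1}^m w_j(v_j)\ge t\}$, where $t$ is an integer and the entries $w_j(x)$ are integers in $[0,2^b)$. We write poly for a polynomial in $n$ and $b$, which may depend on $c$, the chain and any fixed accuracy parameter.

**Theorem 2.** *Fix $c\ge2$.*

*(a) Algorithm C below computes, deterministically and in time poly, a number $U$ with*
$$p\le U\le\mathrm{poly}\cdot p^{1/2}.\tag{4.1}$$
*Its sampler has width poly, takes time poly per run, and has $\kappa\le U/p\le\mathrm{poly}\cdot p^{-1/2}$.*

*(b) For each fixed $\epsilon>0$, a randomized algorithm finds $p$ with relative error at most $\epsilon$ in time $\mathrm{poly}\cdot p^{-1/4}$, with probability at least $3/4$.*

Both occurrences of the exponent $1/2$ in (a) are best possible.

**Theorem 3.** *Fix $c\ge2$ and $0<\epsilon<1/2$. Consider uniform DNA and $n=cm$.*

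*(a) For infinitely many $m$ there is an explicit PSWM, with $b=O(m)$ and $p$ exponentially small in $m$, for which every sampler of width at most $\omega$ has $\kappa\ge p^{-1/2+\epsilon}/\omega$.*

*(b) Unless P = NP, no polynomial-time algorithm computes, for every PSWM, a number $U$ with $p\le U\le\mathrm{poly}\cdot p^{1/2+\epsilon}$.*

*(c) Assume the randomized exponential time hypothesis: for some $\delta>0$, 3-SAT on $\nu$ variables has no bounded-error algorithm with running time $O(2^{\delta\nu})$. Then there is $\gamma>0$ such that no procedure estimates $p$ for every PSWM at cost $\mathrm{poly}\cdot p^{-\gamma}$.*

Part (a) needs no complexity assumption. Part (c) excludes every asymptotically optimal sampler that can be set up and run in polynomial time.

### 4.1 The sampler

Write the score of the window starting at $i$ as $f_i(\mathbf x)=\sum_{j=1}^nf_{ij}(x_j)$, where $f_{ij}=w_{j-i+1}$ inside the window and $f_{ij}=0$ outside. For a set $I$ of $c$ starting positions let
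$$E_I=\{\mathbf x:f_i(\mathbf x)\ge t\text{ for all }i\in I\}.$$
The event $\{W\ge c\}$ is the union of the $E_I$.

We round scores as in Dyer (2003), but relative to a reference sequence $\mathbf z$ and at a level $k\in\{0,\dots,b\}$. Put $\delta=2^k/(2n)$, and let $R_i(\mathbf z,k)$ be the set of $\mathbf x$ such that
$$|f_{ij}(x_j)-f_{ij}(z_j)|<2^k\quad\text{for all }j,\tag{4.2}$$
$$f_i(\mathbf z)+\delta\sum_{j=1}^n\Big\lceil\frac{f_{ij}(x_j)-f_{ij}(z_j)}{\delta}\Big\rceil\ge t.\tag{4.3}$$

Let $T=4c^2$ and $\mathbf k=(k_i)_{i\in I}$. Call $\mathbf x$ and $\mathbf y$ *$\mathbf k$-far* if, for every $i\in I$ with $k_i\ge1$, more than $T$ positions $j$ satisfy $|f_{ij}(x_j)-f_{ij}(y_j)|\ge2^{k_i-1}$.

**ALGORITHM C.** Carry out steps 1 and 2 for every $I$, and then go to step 3.

1. Create lists $Z_i(k)$ for $i\in I$ and $0\le k\le b$. Put one arbitrary sequence in each $Z_i(b)$ and leave the other lists empty.

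2. Visit the vectors $\mathbf k\in\{0,\dots,b\}^I$ in order of decreasing $\sum_i k_i$. At each one do the following.

   (a) Form the *cells* $R=\bigcap_{i\in I}R_i(\mathbf z_i,k_i)$, one for each choice of $\mathbf z_i\in Z_i(k_i)$. If no cell is nonempty, move to the next vector.

   (b) Let $O(\mathbf y)=\sum_R P\{\mathbf x\in R:\mathbf x,\mathbf y\text{ are }\mathbf k\text{-far}\}$. Consider the law that picks a cell $R$ with probability proportional to $P(R)$ and then draws from $P(\cdot\mid R)$. Find $\mathbf y$ in its support for which $O(\mathbf y)$ is at most its mean under this law.

   (c) Store the nonempty sets $\{\mathbf x\in R:\mathbf x,\mathbf y\text{ are }\mathbf k\text{-far}\}$ with the label $I$. For each $i$ with $k_i\ge1$, add to $Z_i(k_i-1)$ all sequences that differ from $\mathbf y$ in at most $T$ letters.

3. Let $A_1,\dots,A_J$ be the stored sets and $U=\sum_jP(A_j)$. In each run, select $j$ with probability $P(A_j)/U$ and generate $\mathbf s$ from $P(\cdot\mid A_j)$. The likelihood ratio is $Q(\mathbf s)/P(\mathbf s)=|\{j:\mathbf s\in A_j\}|/U$.

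Step 3 is a mixture in the manner of Karp and Luby (1983). Step 2 rests on a dichotomy. A sequence that is not far from $\mathbf y$ can be handled at a finer level. The sequences that are far from $\mathbf y$ have total probability at most $\mathrm{poly}\cdot p^{1/2}$. The details are in Appendix B.

### 4.2 Controlling the overlaps

A PSWM can require a match to a consensus word with wildcards $*$ together with a further score condition $S'\ge t'$. To do so, give each prescribed letter a positive weight larger than $\max S'-t'$, and raise the threshold by the sum of these weights. Negative entries are removed by adding constants to columns.

Let $D\subset\{1,\dots,H\}$ and $\ell\ge H$. The *frame* of $D$ is the consensus word
$$y_H\cdots y_1\;\mathtt c\;*^H\;\mathtt a^\ell,\qquad y_d=\begin{cases}*&d\in D,\\ \mathtt g&d\notin D.\end{cases}\tag{4.4}$$

**Lemma 2.** *Suppose that every word of $\mathcal V$ begins with a match to (4.4). Then the occurrences in any sequence split into clusters, and all distances within a cluster belong to $D$. For uniform DNA, the probability of at least $k$ clusters is at most $n^k4^{-k\ell}$. Conversely, frames whose pairwise distances belong to $D$ never prescribe different letters at the same position.*

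In Examples 2 and 3 we take $H=(c-1)h$ and $D=\{h,2h,\dots,H\}$. A cluster then has at most $c$ members. If it has $c$, they form a progression of step $h$, and we call the cluster *full*. Hence
$$p\le P\{\text{there is a full cluster}\}+n^24^{-2\ell}.\tag{4.5}$$

### 4.3 Example 2

Let $\chi(\mathtt c)=1$, $\chi(\mathtt g)=-1$ and $\chi(\mathtt a)=\chi(\mathtt t)=0$. For an integer $r\ge c$, put $\rho=16^r$ and $\ell=rh$. A word consists of the frame, then $2\rho+c-1$ blocks of length $h$, then $\mathtt a^H$. With $x_{ij}$ the $j$th letter of block $i$, we require
$$\sum_{i}\sum_{j=1}^h(-1)^i(2\rho+1)^j\chi(x_{ij})\ge0.\tag{4.6}$$
A shift by $h$ changes the sign of this score. A full cluster therefore forces $h$ alternating sums to vanish, and an efficient sampler must remember their values halfway along. This gives Theorem 3(a).

### 4.4 Example 3

Let $a_1,\dots,a_h$ be positive integers with sum $2\tau$. The Partition problem asks whether some subset has sum $\tau$. For a block $X$ of length $h$, let $A(X)$ be the sum of the $a_j$ over the positions $j$ at which $X$ has the letter $\mathtt a$. A word consists of the frame, then $*^H$, then $c$ blocks of length $h$. We require
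$$A(\text{first block})-A(\text{last block})\ge\tau.\tag{4.7}$$
A full cluster is possible exactly when a partition exists. This gives Theorem 3(b) and (c).

## 5. CONSENSUS WORDS WITH LARGE COUNTS

A consensus word with wildcards is a PSWM whose columns are $(1,1,1,1)$ or permutations of $(4,0,0,0)$. Its entries are bounded and its column totals are equal, as assumed in Appendix D.2 of CZC. Here $g$ is explicit, and Lemma 1 locates $|\log p|$ within a factor $c$, apart from lower-order terms. When $c$ is not fixed, this elementary bound is nearly the best available.

**Theorem 4.** *Let $\epsilon>0$. Given $c$ and a consensus word with wildcards, with uniform DNA and $n=cm$, it is NP-hard to find $x$ such that $x\le|\log p|\le c^{1-\epsilon}x$.*

### 5.1 Example 4

Take a graph on $\{1,\dots,\nu\}$ with at least one edge. Let $\Lambda=3\nu^2+1$ and $\varphi(v)=v+\Lambda v^2+\Lambda^2v^3$. The consensus word is the frame (4.4) with
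$$D=\{|\varphi(u)-\varphi(v)|:uv\text{ is an edge}\},\qquad \ell=H=\varphi(\nu),$$
and we set $c=\nu$. The largest possible cluster has the size of the largest clique. Encoding cliques by differences is an idea used for circulant graphs by Codenotti et al. (1998).

## 6. DISCUSSION

For a fixed count, allowing overlaps changes the worst-case exponent from 0 to $1-1/c$ for a word bank, and to $1/2$ for a PSWM with samplers of polynomial width. The polynomials in Theorem 2 have degree $O(c^3)$, so Algorithm C identifies the exponent but is not a practical method.

The matrices in Theorem 3 have long entries, and some such feature is needed. If $c$ is fixed and the entries are polynomially bounded, each $P(E_I)$ can be computed by dynamic programming, and the Karp–Luby estimator has polynomial cost. Theorem 4 shows that bounded entries do not remove the difficulty once $c$ may grow.

We have not determined the best running-time exponent for unrestricted algorithms. It is at most $1/4$, and it is positive under the hypothesis of Theorem 3(c). The value $1/4$ comes from a meet-in-the-middle step in the spirit of Horowitz and Sahni (1974). Their bound for Subset Sum has recently been improved, see Li and Ye (2026), so $1/4$ may not be final.

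## APPENDIX A: WORD BANKS

*Proof of Lemma 1.* Each ratio $\sigma(xy)/\pi(y)$ lies in $[\sigma_{\min},\sigma_{\min}^{-1}]$. Hence, if $A$ and $B$ depend on the letters on opposite sides of a cut,
$$\sigma_{\min}P(A)P(B)\le P(A\cap B)\le\sigma_{\min}^{-1}P(A)P(B).\tag{A.1}$$
Placing $c$ words consecutively gives $p\ge\sigma_{\min}^cg^c$, and the union bound gives $p\le ng$.

Next, $p_k$ is at most $n^k$ times the largest probability that $k$ specified windows all lie in $\mathcal V$. Group these windows into connected components under overlap. The components occupy disjoint intervals of total length at most $km$. By (A.1), their joint probability is at most $\sigma_{\min}^{-k}$ times the product of their probabilities.

Do the same for $p_{c-k}$, and place all the components consecutively. They fit because $n\ge cm$, and they contain $c$ occurrences. By stationarity and (A.1), $p$ is at least $\sigma_{\min}^c$ times the product over all components. $\square$

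*Proof of Theorem 1.* (a) With the ideal bank, each occurrence contributes at least $\sigma_{\min}/(ng)$ to the likelihood ratio of Algorithm A. Hence $\kappa\le ng/(\sigma_{\min}p)$. Lemma 1 gives $g\le p^{1/c}/\sigma_{\min}$.

(b) In Example 1 take $\ell$ large and
$$h=(c-1)\ell-c-2-\lceil c\log_4(3c^2\ell)\rceil,$$
so that $n\le3c^2\ell$. A word (3.1) determines $j$, because copies of $\mathbf u$ cannot overlap. Thus $|\mathcal V|=c4^{h+c-1}$ and $g=c4^{-\ell-c}$, whether or not a key is marked.

Suppose that no key is marked. The tag then determines $j$, so distinct occurrences use distinct, and hence disjoint, copies of $\mathbf u$. The p-value $p^0$ satisfies
$$4^{-c(\ell+c)}\le p^0\le n^c4^{-c\ell}.\tag{A.2}$$
If $\mathbf y$ is marked, a copy of $\mathbf u\mathbf y\mathbf z_0$ starting at position $c$ gives $c$ occurrences. The p-value is then at least $4^{-\ell-h-c}>4p^0$.

A draw from the bank can be simulated by choosing $j,\mathbf x,\mathbf x',\mathbf y$ uniformly and asking whether $\mathbf y$ is marked. A membership test also needs at most one such question.

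Let $\mathcal T$ be the cost when no key is marked. Mark a uniformly random key and use the same random choices. The two executions agree for $\mathcal T$ questions, except with probability at most $\mathcal T4^{-h}$. So in the marked case the procedure returns a value at most $2p^0$, which is wrong, with probability at least $3/4-\mathcal T4^{-h}$. This forces $\mathcal T\ge4^h/2$. By (A.2) and the choice of $h$, this is at least $C^{-1}n^{-c}(p^0)^{-(1-1/c)}$. $\square$

## APPENDIX B: ANALYSIS OF ALGORITHM C

Rounding up adds less than $n\delta=2^{k-1}$ in total. Therefore
$$(4.2)\text{ and }f_i(\mathbf x)\ge t\ \Longrightarrow\ \mathbf x\in R_i(\mathbf z,k)\ \Longrightarrow\ f_i(\mathbf x)>t-2^{k-1}.\tag{B.1}$$

### B.1 Running time

Each list has at most $1+(b+1)^c(n|\mathcal X|+1)^T$ members. The number of cells at any visit is therefore at most a polynomial $M$, and $J$ is also polynomial.

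Under (4.2), the partial sums in (4.3) are integers of absolute value at most $2n^2$. Membership in a cell or a stored set can thus be decided from left to right with polynomially many states. A state records $c$ partial sums, $c$ counters capped at $T+1$, and the last letter. There is also one rejecting state.

A backward recursion on these states computes the probability of the set, and the transition probabilities of the chain conditioned on it. Hence step 3 is a hidden Markov model with polynomially many states.

The same recursion on pairs $(\mathbf x,\mathbf y)$ computes the conditional mean of $O(\mathbf y)$, given the cell from which $\mathbf y$ is drawn and a prefix of $\mathbf y$. To carry out step 2(b), choose the cell and then the letters one at a time, never increasing this conditional mean. All numbers involved are rationals of polynomial length.

### B.2 The stored sets cover the event

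Fix $\mathbf x\in E_I$. Call $\mathbf k$ *reached* if $\mathbf x$ lies in a cell when $\mathbf k$ is visited. By (B.1), the vector $(b,\dots,b)$ is reached.

Suppose that $\mathbf k$ is reached, and let $\mathbf y$ be the sequence chosen at that visit. If $\mathbf x$ and $\mathbf y$ are $\mathbf k$-far, then $\mathbf x$ is in a stored set. Otherwise there is an $i$ with $k_i\ge1$ for which at most $T$ positions have $|f_{ij}(x_j)-f_{ij}(y_j)|\ge2^{k_i-1}$. Replace the letters of $\mathbf y$ at those positions by the letters of $\mathbf x$. The resulting sequence $\mathbf z$ is added to $Z_i(k_i-1)$, and $\mathbf x\in R_i(\mathbf z,k_i-1)$ by (B.1).

Lists only grow, so the vector obtained by lowering $k_i$ by one is reached. At $\mathbf k=\mathbf 0$ all pairs are far. Hence $\mathbf x$ lies in a stored set with label $I$.

It follows that $p\le U$ and that $Q/P\ge1/U$ on $\{W\ge c\}$. By (2.1), $\kappa\le U/p$.

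### B.3 Exchanging letters

We use the following inequality of Erdős (1945). Let $|d_1|,\dots,|d_N|\ge\Delta>0$, and let the $\xi_j$ be independent and uniform on $\{0,1\}$. Then $\sum_j\xi_jd_j$ falls in a given half-open interval of length $\Delta$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$.

**Lemma 3.** *Suppose that $\mathbf x,\mathbf y$ are $\mathbf k$-far and that $f_i(\mathbf x),f_i(\mathbf y)>t-2^{k_i-1}$ for all $i\in I$. Then one can exchange their letters at no more than $c(T+1)$ positions so that the resulting sequences satisfy $W(\mathbf x')+W(\mathbf y')\ge c$.*

*Proof.* For each $i$ with $k_i\ge1$, select $T+1$ positions that witness farness. At each selected position exchange the letters with probability $1/2$, independently. The sums $f_i(\mathbf x)+f_i(\mathbf y)$ are preserved.

If $k_i=0$, this sum is at least $2t$ by integrality, so one of the new scores is at least $t$.

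If $k_i\ge1$, put $\Delta=2^{k_i-1}$. The sum exceeds $2t-2\Delta$, so both new scores can be below $t$ only if $f_i(\mathbf x')\in(t-2\Delta,t)$. Condition on the exchanges at all positions other than the $T+1$ selected for $i$. By the inequality of Erdős, this event has probability at most $2(T+1)^{-1/2}<1/c$.

Hence some outcome has $\max\{f_i(\mathbf x'),f_i(\mathbf y')\}\ge t$ for every $i\in I$. $\square$

Consider one visit in step 2. Let $\mathcal F$ be the set of $\mathbf k$-far pairs in which each member lies in some cell. By (B.1), Lemma 3 applies to every pair in $\mathcal F$.

Changing one letter alters at most two factors of $P(\mathbf x)$, and each factor lies in $[\sigma_{\min},1]$. A pair $(\mathbf x',\mathbf y')$ arises from at most $(n+1)^{c(T+1)}$ pairs $(\mathbf x,\mathbf y)$. By Lemma 1,
$$(P\times P)(\mathcal F)\le\{(n+1)\sigma_{\min}^{-4}\}^{c(T+1)}\sum_{k=0}^cp_kp_{c-k}\le M'p\tag{B.2}$$
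for a polynomial $M'$.

Let $\mu=\sum_RP(R)$. The mass stored at this visit is $O(\mathbf y)\le\mu$. By step 2(b), it is also at most
$$\mu^{-1}\sum_{R,R'}(P\times P)\{\mathcal F\cap(R\times R')\}\le M^2M'p/\mu.$$
It is therefore at most the geometric mean of these two bounds, which is $M(M'p)^{1/2}$. Summing over at most $n^c(b+1)^c$ visits proves (4.1), and with it Theorem 2(a). $\square$

## APPENDIX C: REUSING PARTIAL SEQUENCES

We prove Theorem 2(b), with $8\epsilon$ in place of $\epsilon$ and with $\epsilon\le1/20$.

View a run of step 3 as a path in a tree. The root has one child for each $j$, and the later nodes are pairs consisting of $j$ and a prefix of $\mathbf s$. Let $I(j)$ be the label of $A_j$. A leaf $(j,\mathbf s)$ is a *success* if $\mathbf s\in E_{I(j)}$. Its payoff is then $1/|\{j':\mathbf s\in A_{j'}\cap E_{I(j')}\}|$, and otherwise its payoff is zero.

By Appendix B.2 and (4.1), the mean payoff is
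$$\theta=p/U\ge p^{1/2}/\mathrm{poly}.$$
It suffices to estimate $\theta$ in time $\mathrm{poly}\cdot\theta^{-1/2}$. Let $G(v)$ be the success probability and $G^*(v)$ the mean payoff, conditional on a node $v$. Then $G/J\le G^*\le G$.

*Stored continuations.* Fix $0<\eta\le1/2$. For each $j$, each position and each possible state of Appendix B.1, store $\lceil CJ(n+\log J)/(\epsilon^2\eta)\rceil$ independent continuations, where $C$ is a large constant. For a node $v$ other than the root, let $\hat G(v)$ and $\hat G^*(v)$ be the empirical versions of $G(v)$ and $G^*(v)$, based on the continuations stored for its state.

There are at most $J|\mathcal X|^{n+1}$ such nodes. By Bernstein's inequality and the union bound, with probability at least $0.95$ all of them satisfy
$$|\hat G-G|\le\epsilon(G+\eta/J),\qquad|\hat G^*-G^*|\le\epsilon(G^*+\eta/J).\tag{C.1}$$

A continuation makes $v$ succeed exactly when its $c$ partial scores dominate a vector determined by $v$. In fixed dimension, range counting for $N$ points takes $N(\log N)^{O(1)}$ operations to prepare and $(\log N)^{O(1)}$ per query (Bentley, 1980). We can thus compute $\hat G(v)$ in polylogarithmically many operations. Using the index as an extra coordinate and binary search, we can also select a successful stored continuation uniformly at random.

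*One round.* Assume (C.1). Call a non-root node *heavy* if $\hat G\ge\eta$, and *light* otherwise. At a light node $G\le2\eta$. At a heavy node $G\ge\eta/2$, so $G^*\ge\eta/(2J)$ and $|\hat G^*-G^*|\le3\epsilon G^*$.

Follow a fresh random path until it meets a heavy node or ends. For every node $u$ visited before a heavy node, including the root, and every heavy child $v$ of $u$, add up the terms
$$Q(v\mid u)\,\hat G(v)\times\{\text{payoff of a random successful stored continuation of }v\}.$$
Call the total $Y$. Given the stored continuations, $EY=\sum_vQ(v)\hat G^*(v)$, summed over the heavy nodes with no heavy ancestor. Every successful leaf is heavy, so the same sum with $G^*$ equals $\theta$. Hence $|EY-\theta|\le3\epsilon\theta$.

By (C.1), a node $u$ contributes at most $2G(u)+\eta$ to $Y$. This is at most $5\eta$ at a light node and $2J\theta+\eta$ at the root. Therefore
$$0\le Y\le6n\eta+2J\theta,\qquad \mathrm{Var}(Y)\le2\theta(6n\eta+2J\theta).$$
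Average $\lceil C(n+J)/(\epsilon^2\eta)\rceil$ independent copies of $Y$. By Chebyshev's inequality, with overall probability at least $0.9$ the average $\hat\theta$ satisfies
$$|\hat\theta-\theta|\le4\epsilon(\theta+\eta^2).\tag{C.2}$$

*Choice of $\eta$.* Use $\eta=2^{-k}$ for $k=1,2,\dots$. At stage $k$ take the median of $O(k)$ independent rounds, so that (C.2) fails with probability at most $2^{-k-2}$. Stop when $\hat\theta\ge2\eta^2$.

With probability at least $3/4$, (C.2) holds at every stage. Stopping then implies $\eta^2\le\theta$, so the error is at most $8\epsilon\theta$. Stopping occurs at the latest when $\eta^2\le\theta/3$, so every stage has $\eta^2\ge\theta/12$. Since $\theta\ge\sigma_{\min}^n/J$, all logarithmic factors are polynomial. The total time is $\mathrm{poly}\cdot\theta^{-1/2}$. $\square$

## APPENDIX D: LOWER BOUNDS FOR WEIGHT MATRICES

*Proof of Lemma 2.* Consider two frames at distance $d$. If $d\le H$ and $d\notin D$, a $\mathtt g$ of the later frame falls on the $\mathtt c$ of the earlier one. If $H<d\le H+\ell$, the $\mathtt c$ of the later frame falls in the run $\mathtt a^\ell$ of the earlier one. So $d\in D$ or $d>H+\ell$.

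Since $2H\le H+\ell$, being within distance $H$ is an equivalence relation on occurrences. Its classes are the clusters. Runs from different clusters are disjoint, and the union bound gives $n^k4^{-k\ell}$.

For the converse, all the prescribed letters $\mathtt c$ and $\mathtt g$ lie to the left of the first run. A $\mathtt c$ and a $\mathtt g$ can meet only when two frames are at a distance outside $D$. $\square$

### D.1 Samplers of small width

Take Example 2 with a fixed $r\ge25c/\epsilon$, and let $h\to\infty$. Then $m$, $n$ and $\ell$ are of order $h$, and $b=O(h)$.

Let $F$ be the event that a full cluster starts at position 1. Number the blocks as in its first window, continuing beyond that window. The last window's run forces blocks $1,\dots,c-1$ to consist of $\mathtt a$'s. The first window's final $\mathtt a^H$ does the same for the $c-1$ blocks after block $2\rho+c-1$. The $2\rho$ blocks in between contain no prescribed letter.

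The prescribed letters are consistent, and their number lies between $\ell$ and $\ell+6H$. Given these letters, the score (4.6) of the window shifted by $kh$ is
$$(-1)^k\sum_{j=1}^h(2\rho+1)^jz_j,\qquad z_j=\sum_{i=c}^{2\rho+c-1}(-1)^i\chi(x_{ij}).$$
Both signs occur, and $|z_j|\le2\rho$. So $F$ holds exactly when the prescribed letters are present and every $z_j$ is zero.

Each $\pm\chi(x)$ is a centered Binomial$(2,1/2)$ variable. A sum of $k$ independent copies has its largest point mass at zero, equal to
$$\zeta_k=\tbinom{2k}k4^{-k}\in[\tfrac12k^{-1/2},\,k^{-1/2}].$$
Thus $\zeta_\rho\le4^{-r}$ and $4^{-r-1}\le\zeta_{2\rho}\le4^{-r}$. With $\ell=rh$ and (4.5), this gives
$$4^{-2\ell-7H}\le P(F)\le4^{-2\ell},\qquad P(F)\le p\le2n^24^{-2\ell}.\tag{D.1}$$

We now use a rectangle argument of the kind familiar in communication complexity, see Kushilevitz and Nisan (1997). Cut the sequence after the first $\rho$ free blocks, and classify the members of $F$ by the vector $\mathbf z$ of the $h$ partial sums at the cut. Then $F$ is a union of products $F_{\mathbf z}=F^L_{\mathbf z}\times F^R_{\mathbf z}$. The left factors are pairwise disjoint, and so are the right factors. Moreover,
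$$P(F_{\mathbf z})\le4^{-\ell}\zeta_\rho^{2h}\le4^{-3\ell}.$$

Write $Q=\sum_{k\le\omega}\lambda_kQ_k^L\times Q_k^R$ at this cut. By subadditivity of the square root and the Cauchy–Schwarz inequality,
$$\sum_{\mathbf s\in F}\sqrt{P(\mathbf s)Q(\mathbf s)}\le\sum_k\sqrt{\lambda_k}\sum_{\mathbf z}\sqrt{P(F_{\mathbf z})\,Q_k^L(F_{\mathbf z}^L)\,Q_k^R(F_{\mathbf z}^R)}\le(\omega4^{-3\ell})^{1/2}.$$
Apply Hölder's inequality to $P=(P^2/Q)^{1/3}(\sqrt{PQ})^{2/3}$ on $F$. This gives $P(F)^3\le\kappa p^2\,\omega4^{-3\ell}$. By (D.1),
$$\kappa\omega\ge\frac{4^{\ell-21H}}{4n^4},\qquad p^{-1/2+\epsilon}\le4^{\ell+4H-2\epsilon\ell}.$$
We have $\epsilon\ell\ge25H$, and $4^{\epsilon\ell}\ge4n^4$ for large $h$. Theorem 3(a) follows. $\square$

### D.2 Reduction from Partition

In Example 3 the entries have $b=O(\log(2\tau))$ bits, whatever the value of $\ell$. Take $\ell=\lceil7(H+b)/\epsilon\rceil$. A full cluster spans $m+H\le\ell+7H$ letters. Its blocks $X_0,\dots,X_{2c-2}$ lie beyond all its frames, and (4.7) becomes
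$$A(X_k)-A(X_{k+c-1})\ge\tau,\qquad 0\le k\le c-1.$$
Since $0\le A\le2\tau$, the cases $k=0$ and $k=c-1$ force $A(X_{c-1})=\tau$. Conversely, if this value is attainable, take $A=2\tau$ on the earlier blocks and $A=0$ on the later ones. By (4.5),
$$p\ge4^{-(1+\epsilon)\ell}\ \text{ if a partition exists},\qquad p\le n^24^{-2\ell}\ \text{ otherwise}.\tag{D.2}$$

A number $U$ as in Theorem 3(b) is at least $4^{-(1+\epsilon)\ell}$ in the first case, and at most $\mathrm{poly}\cdot4^{-(1+2\epsilon)\ell}$ in the second. Since $n,b=O(\ell)$, it decides Partition for all large $\ell$. This proves (b).

For (c), the sparsification lemma of Impagliazzo et al. (2001) allows us to consider formulas with $O(\nu)$ clauses. The standard reductions through Subset Sum turn such a formula into a Partition instance with $O(\nu)$ integers of $O(\nu)$ bits. Take $\epsilon=1/4$ in (D.2), so that $\ell=O(\nu)$.

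Run the supposed procedure for $\mathrm{poly}\cdot4^{5\gamma\ell/4}$ steps. Accept if it has returned a value at least $4^{-5\ell/4}/2$. For large $\ell$ this decides the instance with probability at least $3/4$, in time $2^{O(\gamma\nu)}$. If $\gamma$ is small enough, this contradicts the hypothesis. $\square$

### D.3 Reduction from Clique

In Example 4, the sum $\varphi(u)+\varphi(v)+\varphi(w)$ determines the first three power sums of $u,v,w$, and hence the multiset $\{u,v,w\}$. In particular, a nonzero difference $\varphi(u)-\varphi(v)$ determines the ordered pair $(u,v)$.

A clique gives a set of integers of the same size with all distances in $D$. Conversely, take a set with all distances in $D$, translated to contain 0. Each nonzero member is $\varphi(u)-\varphi(v)$ for an ordered edge $(u,v)$.

For two distinct members, with edges $(u,v)$ and $(u',v')$, the difference is $\varphi(x)-\varphi(y)$ for some edge $xy$. Hence $\{u,v',y\}=\{v,u',x\}$ as multisets. If $u\ne u'$ and $v\ne v'$, then $u=v'=x$, and so $x\in\{v,u'\}$, a contradiction. The two ordered edges therefore share a coordinate, and their other endpoints are $x$ and $y$, which are adjacent.

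Ordered pairs that pairwise share a coordinate all share the same one. The common endpoint and the other endpoints thus form a clique of the same size as the set.

Let $\omega_0\ge2$ be the clique number and $k=\lceil\nu/\omega_0\rceil$. By Lemma 2, the event $\{W\ge c\}$ requires at least $k$ clusters. On the other hand, a cluster of size $\omega_0$ can be realized by fixing $m+H\le5\ell$ letters. Since $m+H\le4m/3$ and $k\le(c+1)/2$, there is room for $k$ of them. For large $\nu$ we obtain
$$4^{-5k\ell}\le p\le n^k4^{-k\ell}\le4^{-k\ell/2}.$$
As $\nu/\omega_0\le k\le2\nu/\omega_0$, the value of $|\log p|$ determines $\omega_0$ within a factor 20. A number $x$ as in Theorem 4 would determine $\omega_0$ within a factor $20\nu^{1-\epsilon}$. Approximating the clique number within $\nu^{1-\delta}$ is NP-hard for every $\delta>0$ (Zuckerman, 2007). $\square$
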